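# A Phase Transition in Score-Matching Identification of Linear Dynamics and Noise Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many state transitions the score-matching estimator (SME) needs in order to identify the dynamics $A_\star$ and the noise covariance $\Sigma_\star$ of a $d$-dimensional linear system driven by Student-t noise. The loss has no global minimizer, so we study it near the true system. There it has a sharp threshold $N_c$, an explicit multiple of $d^2$. Below the threshold there is no stationary point, and the fitted covariance collapses to zero. Above it a local minimizer exists, and its covariance is asymptotically $(1-N_c/N)\Sigma_\star$. The dynamics and the shape of the covariance are recovered at the rate $\tilde O(\sqrt{d/N})$ on both sides of the threshold. On the same data, the likelihood has a local maximizer that attains this rate for all parameters.

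**Keywords:** system identification, noise covariance identification, score matching, Student-t noise, phase transition, sample complexity

## 1. Introduction

Filters and risk-sensitive controllers need the noise covariance of a linear system as well as its dynamics. Hu and Li [1] estimate the two together. They fix a base density for the noise and fit $(A,\Sigma)$ either by maximum likelihood (MLE) or by score matching [2]. For sub-Gaussian noise, they state an error bound $\tilde O(\sqrt{d/N})$ for both estimators from $N$ transitions.

Their experiments use Student-t noise, which that bound does not cover. The SME performs well for $d=2$. It is omitted in higher dimensions because the solver returns no solution, and non-convexity is suggested as the cause.

Existing theory does not say whether there is a solution to be found. Consistency and asymptotic normality of score matching are known in fixed dimension [3, 4], and Barp et al. [4] observe that it can behave poorly under heavy tails. Koehler et al. [5] relate its efficiency to isoperimetric constants. For Tyler's estimator of an elliptical shape matrix, Franks and Moitra [6] and Lau and Ramachandran [7] show that a number of samples nearly linear in $d$ suffices. These last results involve neither dynamics nor the scale of the covariance. We therefore ask:

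<p align="center"><em>How many transitions does the score-matching loss need to have a minimizer<br>near the true system, and what covariance does that minimizer report?</em></p>

**Contributions.** We answer both parts for Student-t noise with $\nu>2$ degrees of freedom. Define

$$
\chi:=\frac{\operatorname{tr}\Sigma_\star\,\operatorname{tr}\Sigma_\star^{-1}}{d^2}\ge1,\qquad
N_c:=\frac{2\chi}{\nu(\nu+2+2\chi)}\,d^2. \tag{1}
$$

1. We prove that $N_c$ is a sharp threshold for the existence of a local SME, and that the fitted covariance is asymptotically $(1-N_c/N)_+\Sigma_\star$ (Theorem 1). The result holds for every well-conditioned $\Sigma_\star$. It covers independent transitions for all $\nu>2$, and a single stable trajectory for $\nu>4$.
2. We show that the quadratic cost comes only from the way score matching selects one scalar, the overall scale. A local MLE avoids it (Theorem 2), and rescaling the SME removes it (Corollary 1).

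Sharp existence thresholds are known for other estimators, notably the logistic MLE [8]. We know of no earlier one of this kind for score matching.

Section 2 sets up the problem, Section 3 states the results, and Section 4 relates them to the experiments of [1]. The longer proofs are in the appendices.

## 2. Problem Formulation and Preliminaries

### 2.1. Problem Formulation

**System Setting.** We observe $N$ transitions

$$
x_i'=A_\star x_i+\Sigma_\star^{1/2}w_i .
$$

The noise has the unit-covariance Student-t density $\phi(w)\propto(\nu-2+|w|^2)^{-(\nu+d)/2}$.

We fix $\nu>2$, $K\ge1$ and $\kappa>0$, and let $d\to\infty$. "With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ depend only on the fixed quantities. We write

- $X\lesssim Y$ or $X=\tilde O(Y)$ if $|X|\le(\log N)^CY$ for large $d$;
- $X\ll Y$ or $X=\tilde o(Y)$ if $|X|\le N^{-c}Y$ for large $d$.

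For matrices these refer to the spectral norm $\|\cdot\|$. Sample averages are written $\mathbb E_N[f]=N^{-1}\sum_if_i$.

**Assumption 1 (Noise).** We have $K^{-1}I\preceq\Sigma_\star\preceq KI$. For some filtration $(\mathcal F_i)$, the state $x_i$ is $\mathcal F_{i-1}$-measurable, and $w_i\sim\phi$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$.

**Assumption 2 (States).** We have $d\le N\le d^2(\log d)^K$. For some deterministic $\Gamma\succ0$, the vectors $\xi_i=\Gamma^{-1/2}x_i$ satisfy, w.h.p.,

$$
\|\mathbb E_N[\xi\xi^\top]-I\|\le N^{-\kappa},\qquad \max_i|\xi_i|^2\le N^{1-\kappa}. \tag{2}
$$

Condition (2) says that the state covariance concentrates and that no single state dominates it. The usual ways of collecting data satisfy it.

**Lemma 1 (Admissible data).** *Fix $\alpha>0$. Under Assumption 1, condition (2) holds w.h.p. for some $\kappa>0$ in each of the following cases.*

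1. *The states are i.i.d. $\mathcal N(0,\Gamma)$, the matrix $A_\star$ is arbitrary, and $N\ge d^{1+\alpha}$.*
2. *The data form one trajectory with $x_1=0$ and $x_{i+1}=x_i'$, where $\sum_{k\ge0}\|A_\star^k\|\le K$ and $N\ge d^{\nu/(\nu-2)+\alpha}$.*

The proof is in Appendix A. The second case includes $N\asymp d^2$ when $\nu>4$.

**The Estimators.** Let $f_{A,\Sigma}(x'|x)=\det(\Sigma)^{-1/2}\phi(\Sigma^{-1/2}(x'-Ax))$. Following [1], the MLE maximizes $\hat{\mathcal L}_{\rm mle}=\mathbb E_N[\log f_{A,\Sigma}]$, and the SME minimizes

$$
\hat{\mathcal L}_{\rm sme}=\sum_{i=1}^N\Big[\,|\nabla_{x'}\log f_{A,\Sigma}(x_i'|x_i)|^2+2\operatorname{tr}\nabla^2_{x'}\log f_{A,\Sigma}(x_i'|x_i)\Big].
$$

### 2.2. Preliminaries

**Dynamics, Shape and Scale.** Every pair $(A,\Sigma)$ has unique coordinates $(D,E,s)$, with $E$ symmetric and traceless and $s>0$, given by

$$
D=\Sigma_\star^{-1/2}(A-A_\star)\Gamma^{1/2},\qquad
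\Sigma=s\,\Sigma_\star^{1/2}P^{-1}\Sigma_\star^{1/2},\qquad P=I+E .
$$

The true system is $(0,0,1)$. Put $M=d\,\Sigma_\star^{-1}/\operatorname{tr}\Sigma_\star^{-1}$, so that $\operatorname{tr}M=d$ and $\operatorname{tr}M^{-1}=\chi d$. Define the scalars

$$
\sigma=(\nu-2)s,\qquad \beta=1+\frac{\nu+4}{d},\qquad \mu=\frac{\operatorname{tr}(MP)}{d}.
$$

For each transition, define

$$
r_i=w_i-D\xi_i,\quad q_i=\sigma+r_i^\top Pr_i,\quad p_i=r_i^\top PMPr_i,\quad v_i=\frac d{q_i},\quad h_i=\frac{\beta p_i}{q_i}-\mu .
$$

We also need the weighted moments

$$
\hat m_k=\mathbb E_N[v^k],\quad T_k=\mathbb E_N[v^{k+1}rr^\top],\quad R=\mathbb E_N[hv^2rr^\top],\quad G_k=d\,\mathbb E_N[hv^k].
$$

The traceless part of a matrix is $X^\circ=X-(\operatorname{tr}X/d)I$.

**Lemma 2 (The loss and its gradient).** *The loss $\hat{\mathcal L}_{\rm sme}$ is a fixed positive multiple of*

$$
J=\mathbb E_N[\beta v^2p-2d\mu v].
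$$

*Regarding $P$ as a free symmetric matrix, we have*

$$
\begin{aligned}
\partial_\sigma J&=-2G_2/d,\\
\nabla_DJ&=-2\,\mathbb E_N[v^2(\beta PMP-2hP)r\xi^\top],\\
\nabla_PJ&=\beta(MPT_1+T_1PM)-2\hat m_1M-2R,
\end{aligned}\tag{3}
$$

*and $\nabla_EJ=(\nabla_PJ)^\circ$.*

*Proof.* The score is $-(\nu+d)\Sigma_\star^{-1/2}Pr/q$. Its squared norm plus twice its divergence equals

$$
(\nu+d)\Big[(\nu+d+4)\frac{r^\top P\Sigma_\star^{-1}Pr}{q^2}-\frac{2\operatorname{tr}(\Sigma_\star^{-1}P)}{q}\Big].
$$

This proves the first claim. The function $F=\beta v^2p-2d\mu v$ has partial derivatives $F_p=\beta v^2$, $F_q=-2hv^2$ and $F_\mu=-2dv$. The chain rule gives (3). ∎

The terms containing $h$ come from differentiating the weights. They do not appear in the reweighted equations displayed for the SME in [1], where the weights are held fixed. Our results concern the loss itself.

**The Local Region.** Let $\eta=(\log N)^{-C_0}$ for a sufficiently large constant $C_0$, and set

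$$
\mathcal U=\big\{(D,E):\ \|D\|\le\eta,\ \|E\|\le\eta,\ \max_i|D\xi_i|\le\eta\sqrt d\,\big\}.
$$

By (2), this convex set contains in its interior all $(D,E)$ of norm $\tilde O(\sqrt{d/N})$. W.h.p. no residual $r_i$ vanishes on $\mathcal U$ (Lemma 5), so $J$ extends smoothly to $s=0$.

## 3. The Sample Threshold

### 3.1. The Global Estimators and Their Limitations

The following observation explains why we work locally. Its likelihood half is the degeneracy described by Fernández and Steel [9].

**Proposition 1.** *If some $x_j\ne0$, then $\inf\hat{\mathcal L}_{\rm sme}=-\infty$. If the states span $\mathbb R^d$ and $N<d+d^2/\nu$, then $\sup\hat{\mathcal L}_{\rm mle}=+\infty$.*

*Proof.* Take $\Sigma=tI$, and put $e_i=x_i'-Ax_i$ and $Q_i=(\nu-2)t+|e_i|^2$. The $i$-th SME summand is

$$
(\nu+d)\big[(\nu+d+4)|e_i|^2/Q_i^2-2d/Q_i\big].
$$

As $t\downarrow0$, it stays bounded if $e_i\neq0$ and tends to $-\infty$ if $e_i=0$. It suffices to choose $A$ with $e_j=0$.

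For the likelihood, choose $A$ to fit $d$ transitions exactly. Then $-2N\hat{\mathcal L}_{\rm mle}\le[d(\nu+d)-N\nu]\log t+O(1)$, which tends to $-\infty$. ∎

### 3.2. The Score-Matching Estimator (SME)

**Theorem 1 (Phase transition).** *Suppose that Assumptions 1 and 2 hold, fix $\delta\in(0,1)$, and let $N_c$ be given by (1). The following statements hold w.h.p.*

1. *Every minimizer of $J$ over $\mathcal U\times[0,2]$, and every stationary point in that set, satisfies*

$$
\|D\|+\|E\|\lesssim\sqrt{\frac dN},\qquad
\Big\|\Sigma-\Big(1-\frac{N_c}{N}\Big)_+\Sigma_\star\Big\|\le N^{-c}.
$$

2. *If $N\le(1-\delta)N_c$, the minimizer has $\Sigma=0$, and $\hat{\mathcal L}_{\rm sme}$ has no stationary point in $\mathcal U\times(0,2]$.*
3. *If $N\ge(1+\delta)N_c$, every minimizer is an interior point, and hence a local minimizer of $\hat{\mathcal L}_{\rm sme}$.*

In particular, under these assumptions the local SME is consistent for $\Sigma_\star$ if and only if $N/d^2\to\infty$.

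The value of $N_c$ comes from two exact identities.

**Lemma 3 (Trace identities).** *Let $Z=T_2/\hat m_2-T_1/\hat m_1$. Then*

$$
\frac{G_2}{\hat m_2}-\frac{G_1}{\hat m_1}
=\beta\operatorname{tr}\big((PMP-P)Z\big)-\beta\sigma\Big(\frac{\hat m_3}{\hat m_2}-\frac{\hat m_2}{\hat m_1}\Big). \tag{4}
$$

*If $\nabla_EJ=0$, then also*

$$
(\nu+4)\hat m_1-\beta\sigma\hat m_2=\operatorname{tr}(M^{-1}R)+\chi\sigma G_2/d . \tag{5}
$$

*Proof.* The definitions give

$$
G_k=\beta\operatorname{tr}(PMPT_k)-d\mu\hat m_k,\qquad
\operatorname{tr}(PT_k)=d\hat m_k-\sigma\hat m_{k+1}.
$$

These imply (4).

If $\nabla_EJ=0$, then $\nabla_PJ=\lambda I$ for some $\lambda$. The loss is invariant under $(P,\sigma)\mapsto(tP,t\sigma)$, so

$$
\lambda d=\operatorname{tr}(P\nabla_PJ)=-\sigma\partial_\sigma J=2\sigma G_2/d .
$$

Multiplying the last line of (3) by $M^{-1}$ and taking the trace gives (5). ∎

*Proof sketch of Theorem 1.* At each fixed scale, $J$ is strongly convex on $\mathcal U$. Its minimizer has an explicit first-order expansion, in which the shape is fitted with the weights $\omega_i=d/|w_i|^2$.

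The scale equation $G_2=0$ uses the same residuals with the weights $\omega_i^2$. Because the two weightings differ, fitting the shape contributes $-2d^2/(\nu N)$ to the trace in (4). Combining (4) and (5) shows that $\partial_sJ$ has the sign of $s-1+N_c/N$, up to a small error. Appendix B gives the complete proof. ∎

### 3.3. The Maximum Likelihood Estimator (MLE)

The likelihood has no such threshold near the truth, even in the range where it is globally unbounded. The next result is a counterpart of the Tyler bounds [6, 7], with unknown dynamics and scale.

**Theorem 2 (Local MLE).** *Under Assumptions 1 and 2, w.h.p. the likelihood attains its maximum over $\mathcal U\times(0,2]$. Every maximizer is an interior point and satisfies*

$$
\|D\|+\|\Sigma-\Sigma_\star\|\lesssim\sqrt{d/N}.
$$

Thus $d^{1+\alpha}$ independent transitions suffice for the local MLE, for any $\alpha>0$.

### 3.4. Rescaling the SME

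Since only the scale fails, it can be re-estimated. We use the harmonic-mean rescaling that Ollila, Palomar and Pascal [10] proposed for Tyler's estimator.

**Corollary 1.** *Take a minimizer from Theorem 1, on either side of the threshold. Let $e_i=x_i'-Ax_i$, and let $\Omega$ be any positive multiple of its fitted inverse shape $\Sigma_\star^{-1/2}P\Sigma_\star^{-1/2}$. Then w.h.p.*

$$
\tilde\Sigma:=\frac{\nu}{\nu-2}\Big(\mathbb E_N\Big[\frac{d}{e^\top\Omega e}\Big]\Big)^{-1}\Omega^{-1}
\quad\text{satisfies}\quad
\|\tilde\Sigma-\Sigma_\star\|\lesssim\sqrt{d/N}.
$$

## 4. Implications for Simulations

The scalability experiment of [1] takes $\Sigma_\star=I$ and increases $d$ at a fixed sample size. For this covariance,

$$
N_c=\frac{2d^2}{\nu(\nu+4)}.
$$

Anisotropy raises the threshold, and the constant in (1) increases to $1/\nu$ as $\chi$ grows. At $N=2N_c$, the local SME reports asymptotically half of the true covariance.

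A solver therefore faces two obstacles. The loss is unbounded below, and for $N$ below the threshold it has no stationary point near the truth. Bounding the hypothesis space removes only the first obstacle, since an interior minimizer must still be stationary. Theorem 1 is asymptotic and we report no experiments, so we do not claim to know which obstacle affected the runs in [1].

## 5. Conclusion

For Student-t noise, score matching has a sharp sample threshold of order $d^2$ and underestimates the covariance by an explicit factor above it. The dynamics and the covariance shape remain accurate. Our results describe the loss near the true system and do not analyze an algorithm for reaching that region. Other base densities remain open, as does the threshold on a single trajectory when $2<\nu\le4$.

---

**Notations.** For a sequence $f=(f_i)$ of scalars or vectors, put $\|f\|_N=(\mathbb E_N|f|^2)^{1/2}$ and $\|f\|_\infty=\max_i|f_i|$. Set

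$$
\epsilon=\sqrt{d/N},\qquad \gamma=d\epsilon^2=d^2/N .
$$

Assumption 2 gives $d^{-1/2}\lesssim\epsilon\ll1$ and $1\lesssim\gamma$.

A matrix $X$ is *negligible* if $\|X\|\lesssim\epsilon$ and $\|X\|_F\ll\sqrt d\,\epsilon$. We write $X\equiv Y$ if $X-Y$ is negligible. Any matrix of norm $\tilde o(\epsilon)$ is negligible. Negligibility is preserved by taking traceless parts and by multiplying by bounded matrices. By Cauchy–Schwarz,

$$
X\equiv0,\quad \|Y\|\lesssim\epsilon\quad\Longrightarrow\quad\operatorname{tr}(XY)\ll\gamma. \tag{6}
$$

For scalar sequences, $f\approx g$ means $\|f-g\|_N\ll\epsilon$ and $\|f-g\|_\infty\ll1$.

## Appendix A. Proof of Lemma 1

Case 1 follows from tool (T2) of Appendix C and the concentration of Gaussian norms.

In case 2, choose $c>0$ such that $\ell^2:=dN^{2/\nu+c}\le N^{1-c}$. The moments of $|w|^2/d$ of each order below $\nu/2$ are bounded uniformly in $d$. Hence replacing $w_i$ by $w_i\mathbf 1\{|w_i|\le\ell\}$ changes nothing w.h.p. The truncated noise is centered and has covariance $(1-\tilde o(1))I$. The resulting states satisfy $|x_i|\le C\ell$.

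Let $S=\mathbb E_N[xx^\top]$ and $e_i=\Sigma_\star^{1/2}w_i$. The recursion gives $S=A_\star SA_\star^\top+\Sigma_\star+\Xi$, where

$$
\Xi=\mathbb E_N[ee^\top]-\Sigma_\star+\mathbb E_N[ex^\top]A_\star^\top+A_\star\mathbb E_N[xe^\top]-x_{N+1}x_{N+1}^\top/N .
$$

The martingale increments in these averages have norm at most $C\ell^2/N$. Their predictable variations are at most $C(1+\|S\|)\ell^2/N$. Apply (T1), with a union bound over the $O(\log N)$ dyadic ranges of $1+\|S\|$. This gives $\Xi\ll1+\|S\|$ w.h.p.

Take $\Gamma=\sum_kA_\star^k\Sigma_\star(A_\star^k)^\top$, so that $K^{-1}I\preceq\Gamma\preceq K^3I$. Then $\|S-\Gamma\|\le K^2\|\Xi\|$, which forces $S-\Gamma\ll1$. Both parts of (2) follow. ∎

## Appendix B. Threshold Analysis

Write $w_i=\sqrt{d/\omega_i}\,u_i$, where $\omega_i=d/|w_i|^2$ and $u_i$ is uniform on the unit sphere and independent of $\omega_i$. Define

$$
U_i=du_iu_i^\top-I,\qquad W_k=\mathbb E_N[\omega^kU],\qquad V_k=\mathbb E_N[\omega^kw\xi^\top],
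$$

$$
a_i=u_i^\top Mu_i-1,\qquad b_i=u_i^\top M^{-1}u_i-\chi,\qquad m_k=\prod_{j=0}^{k-1}\frac{\nu+2j}{\nu-2}.
$$

The following lemma contains all the probability that we need. It is proved in Appendix C.

**Lemma 4 (Concentration).** *The following hold w.h.p. for fixed integers $j,k\ge0$, with indices at least $1$ wherever $V$ appears.*

*(a) We have $\|\omega\|_\infty\lesssim1$ and $\|W_k\|,\|V_k\|\lesssim\epsilon$. Moreover,*
$$
\mathbb E_N[\omega^k]=m_k+\tilde o(\epsilon),\qquad \mathbb E_N[\omega^k\xi\xi^\top]=m_kI+\tilde o(1).
$$

*(b) Uniformly over all $d\times d$ matrices $B$,*
$$
\|u^\top Bu-\operatorname{tr}B/d\|_N\ll\|B\|_F/\sqrt d,\qquad \|u^\top B\xi\|_N\ll\|B\|_F .
$$

*(c) Uniformly over scalar sequences with $\|f\|_N\lesssim\epsilon$ and $\|f\|_\infty\lesssim1$, the matrices $\mathbb E_N[fU]$ and $\mathbb E_N[f\sqrt d\,u\xi^\top]$ are negligible.*

*(d) We have $\|a\|_\infty,\|b\|_\infty\lesssim d^{-1/2}$, and*
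$$
\operatorname{tr}(MW_k)\ll1,\qquad d\,\mathbb E_N[\omega ab]=2m_1(1-\chi)+\tilde o(1).
$$

*(e) For $X\in\{I,M\}$,*
$$
\operatorname{tr}(XW_jW_k)=m_{j+k}\gamma+\tilde o(\gamma),\qquad
\operatorname{tr}(M^\circ V_jV_k^\top)\ll\gamma .
$$

The rest of this appendix is deterministic on the event of Lemma 4 and (2).

We treat the likelihood alongside $J$. Put $\beta_0=1+\nu/d$. Up to an additive constant, $-2\hat{\mathcal L}_{\rm mle}$ equals

$$
J_0=(\nu+d)\,\mathbb E_N[\log q]-\log\det P-\nu\log s .
$$

Its derivatives are

$$
\begin{aligned}
\nabla_DJ_0&=-2\beta_0P\,\mathbb E_N[vr\xi^\top],\\
\nabla_EJ_0&=(\beta_0T_0-P^{-1})^\circ,\\
\partial_sJ_0&=\beta_0(\nu-2)\hat m_1-\nu/s .
\end{aligned}\tag{7}
$$

Statements about $J_0$ always assume $s>0$.

**Convexity at a Fixed Scale.** The idea of deriving strong convexity from an expansion bound such as Lemma 4(b) is taken from [6].

**Lemma 5.** *No residual vanishes on $\mathcal U$. For each $s\in[0,2]$, both $J$ and $J_0$ are strongly convex in $(D,E)$ on $\mathcal U$.*

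*Proof.* In this proof the hidden powers of $\log N$ do not depend on $C_0$.

Put $z_i=D\xi_i/|w_i|$, so that $r_i=|w_i|(u_i-z_i)$ and $\|z\|_\infty\lesssim\eta$. For large $C_0$, this shows that $r_i\ne0$. Together with Lemma 4(a,d), it gives

$$
v_i=\omega_i(1+\tilde O(\eta)),\qquad h_i=\tilde O(\eta),\qquad \mu=1+O(\eta).
$$

Let primes denote derivatives in a direction $(B,H)$, where $H$ is symmetric and traceless and $\|B\|_F^2+\|H\|_F^2=1$. Differentiating the function $F$ from Lemma 2 twice gives

$$
J''=\mathbb E_N[\beta v^2p'']-2\mathbb E_N[hv^2q'']
+\mathbb E_N\Big[\frac{v^2q'}{d}\Big((6h+2\mu)vq'-4\beta vp'+4\operatorname{tr}(MH)\Big)\Big]. \tag{8}
$$

With $\rho=\sqrt d\,(u-z)$ and $y=\sqrt\omega\,B\xi$, we have

$$
\begin{aligned}
\omega q'&=\rho^\top(H\rho-2Py),& \omega q''&=2y^\top Py-4y^\top H\rho,\\
\omega p'&=2\rho^\top PM(H\rho-Py),& \omega p''&=2|M^{1/2}(H\rho-Py)|^2-4y^\top HMP\rho .
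\end{aligned}
$$

For every matrix $Y$, Lemma 4(a) gives

$$
\|\sqrt d\,Yu\|_N\le2\|Y\|_F,\qquad \|\sqrt d\,Yz\|_N\lesssim\eta\|Y\|_F .
$$

Hence $H\rho$, $HMP\rho$ and $Py$ differ from $\sqrt d\,Hu$, $\sqrt d\,HMu$ and $y$, respectively, by $\tilde O(\eta)$ in $\|\cdot\|_N$. All these sequences have norm $\tilde O(1)$. It follows that $\|vp'\|_N\lesssim\sqrt d$ and $\mathbb E_N|\omega q''|\lesssim1$. By Lemma 4(b),

$$
\|vq'\|_N\lesssim d\|u^\top Hu\|_N+\sqrt d\,\|u^\top B\xi\|_N+\eta\sqrt d\lesssim\eta\sqrt d .
$$

Since $|\operatorname{tr}(MH)|\le C\sqrt d$, the last two terms of (8) are $\tilde O(\eta)$.

After the replacements above, the cross terms in the first term of (8) are multiples of $\operatorname{tr}(B^\top YV_2)$ with $Y\in\{MH,HM\}$. These are $\tilde O(\epsilon)$. Therefore

$$
J''=2m_1\operatorname{tr}(HMH)+2m_2\operatorname{tr}(B^\top MB)+\tilde O(\eta).
$$

The same estimates, with $V_1$ in place of $V_2$, give

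$$
\begin{aligned}
J_0''&=\beta_0\mathbb E_N[vq''-(vq')^2/d]+\operatorname{tr}(P^{-1}HP^{-1}H)\\
&=2m_1\|B\|_F^2+\|H\|_F^2+\tilde O(\eta).
\end{aligned}
$$

Both expressions exceed a positive constant when $C_0$ is large. ∎

**Expansion of the Moments.** Let $\tau=\epsilon\exp\sqrt{\log N}$ and

$$
\mathcal V=\{(D,E):\|D\|\le\tau,\ \|E\|\le\tau\}.
$$

Every $\tilde O(\epsilon)$ quantity is eventually smaller than $\tau$, while every $\tilde o(\tau)$ quantity is $\tilde o(\epsilon)$. By (2), $\mathcal V$ lies in the interior of $\mathcal U$.

**Lemma 6.** *Uniformly on $\mathcal V\times[0,2]$,*

$$
v/\omega\approx1,\qquad h\approx a+\mu-1,\qquad r^\top M^{-1}r/q\approx\chi+b . \tag{9}
$$

*Consequently $\hat m_k=m_k+\tilde o(\epsilon)$ and $\mathbb E_N[v^k\xi\xi^\top]=m_kI+\tilde o(1)$. Moreover,*

$$
\mathbb E_N[v^kw\xi^\top]\equiv V_k\quad(k\ge1),\qquad T_k\equiv\hat m_kI+W_k\quad(k\ge0), \tag{10}
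$$

*and both $R^\circ$ and $\mathbb E_N[hv^2r\xi^\top]$ are negligible.*

*Proof.* On $\mathcal V$ we have $\|z\|_N\lesssim\tau$ and, by (2), $\|z\|_\infty\ll1$. Thus $|z|^2\approx0$.

For any bounded matrix $X$, Lemma 4(b) with $B=XD$ gives $u^\top Xz\approx0$. Hence

$$
r^\top Xr/|w|^2\approx u^\top Xu .
$$

If $\|X\|\le C\tau$, Lemma 4(b) also gives $u^\top Xu\approx\operatorname{tr}X/d$. Finally, $\sigma/|w|^2\lesssim1/d\ll\epsilon$. These facts yield

$$
\frac q{|w|^2}\approx1,\qquad \frac p{|w|^2}\approx1+a+2(\mu-1),\qquad \frac{r^\top M^{-1}r}{|w|^2}\approx\chi+b .
$$

This proves (9). The next two claims follow from Lemma 4(a).

The first relation in (10) is Lemma 4(c) with $f=(v^k-\omega^k)/\sqrt\omega$. For the second, expand $r=w-D\xi$. The terms containing $D$ have norm $\tilde O(\tau^2)$ and are negligible. The remaining term is

$$
\mathbb E_N[v^{k+1}ww^\top]=\mathbb E_N[(v^{k+1}/\omega)(I+U)].
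$$

Since $v^{k+1}/\omega\approx v^k\approx\omega^k$, Lemma 4(c) proves the claim.

Lastly, write $h=(\mu-1)+f$. Then $|\mu-1|\le\tau$, $\|f\|_N\lesssim\epsilon$ and $\|f\|_\infty\ll1$. By (10), the constant part contributes $\tilde O(\tau^2)$ to $R^\circ$ and to $\mathbb E_N[hv^2r\xi^\top]$. In the contribution of $f$, the terms without $D$ are negligible by Lemma 4(c), and those with $D$ have norm $\tilde o(\tau)$. ∎

**Lemma 7.** *For each $s\in[0,2]$, the loss $J(\cdot,\cdot,s)$ has exactly one stationary point in $\mathcal U$. This point is its minimizer, lies in $\mathcal V$, and satisfies, uniformly in $s$,*

$$
D\equiv V_2/m_2,\qquad E\equiv-W_1/m_1 . \tag{11}
$$

*The same holds for $J_0$, with $D\equiv V_1/m_1$ and $E\equiv-W_0$.*

*Proof.* On traceless symmetric matrices, define the positive definite operator $\mathcal M(H)=(MH+HM)^\circ$. Its inverse is

$$
\mathcal M^{-1}(X)=Y-\frac{\operatorname{tr}Y}{\operatorname{tr}M^{-1}}M^{-1},\qquad
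Y=\int_0^\infty e^{-tM}Xe^{-tM}\,dt .
$$

This inverse is bounded in both the spectral and the Frobenius norm, so it preserves negligibility.

By (3) and Lemma 6, everywhere on $\mathcal V$,

$$
\nabla_DJ\equiv2M(m_2D-V_2),\qquad \nabla_EJ\equiv\mathcal M(m_1E+W_1).
$$

Let $(D,E)$ minimize $J$ over $\mathcal V$, and put

$$
D^+=D-\frac{M^{-1}\nabla_DJ}{2m_2}\equiv\frac{V_2}{m_2},\qquad
E^+=E-\frac{\mathcal M^{-1}(\nabla_EJ)}{m_1}\equiv-\frac{W_1}{m_1}.
$$

Both matrices have norm $\tilde O(\epsilon)$, so $(D^+,E^+)\in\mathcal V$. The directional derivative of $J$ towards this point must therefore be nonnegative. Since $M^{-1}$ and $\mathcal M^{-1}$ are positive definite, both gradients vanish.

Thus $(D,E)=(D^+,E^+)$, which proves (11). Lemma 5 gives uniqueness and minimality on $\mathcal U$.

For $J_0$, equation (7) and Lemma 6 give $\nabla_DJ_0\equiv2(m_1D-V_1)$ and $\nabla_EJ_0\equiv E+W_0$. The same argument applies. ∎

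**The Scale Equation.**

**Lemma 8.** *At the point (11), uniformly in $s\in[0,2]$,*

$$
\frac{\chi G_2}{\hat m_2}=(\nu+2+2\chi)\Big(1-s-\frac{N_c}{N}\Big)+\tilde o(\gamma).
$$

*Proof.* We evaluate the two identities of Lemma 3.

*Step 1: identity (4).* By Lemma 6, $Z\equiv W_2/m_2-W_1/m_1$. Expand

$$
\operatorname{tr}\big((PMP-P)Z\big)=\operatorname{tr}(M^\circ Z)+\operatorname{tr}\big((2M-I)EZ\big)+\operatorname{tr}(EMEZ).
$$

The last term is $\tilde O(d\epsilon^3)=\tilde o(\gamma)$. By (6), (11) and Lemma 4(e), the middle term equals

$$
-\frac{\gamma}{m_1}\Big(\frac{m_3}{m_2}-\frac{m_2}{m_1}\Big)+\tilde o(\gamma)=-\frac{2\gamma}{\nu}+\tilde o(\gamma).
$$

To bound the first term, write, for $k=1,2$,

$$
\begin{aligned}
\operatorname{tr}(M^\circ T_k)={}&d\,\mathbb E_N[(v^{k+1}/\omega)a]
-2\operatorname{tr}\big(M^\circ\mathbb E_N[v^{k+1}w\xi^\top]D^\top\big)\\
&+\operatorname{tr}\big(M^\circ D\,\mathbb E_N[v^{k+1}\xi\xi^\top]D^\top\big).
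\end{aligned}
$$

Use $\|a\|_N\lesssim\epsilon$, Lemma 6, (6) and (11). Up to $\tilde o(\gamma)$, the three terms become

$$
\operatorname{tr}(MW_k),\qquad
-\frac{2}{m_2}\operatorname{tr}(M^\circ V_{k+1}V_2^\top),\qquad
\frac{m_{k+1}}{m_2^2}\operatorname{tr}(M^\circ V_2V_2^\top).
$$

Each is $\tilde o(\gamma)$ by Lemma 4(d,e). Hence $\operatorname{tr}(M^\circ Z)\ll\gamma$.

Since $\sigma(m_3/m_2-m_2/m_1)=2s$, identity (4) becomes

$$
\frac{G_2}{\hat m_2}=\frac{G_1}{\hat m_1}-2s-\frac{2\gamma}{\nu}+\tilde o(\gamma). \tag{12}
$$

*Step 2: identity (5).* By (11) and Lemma 4(d), we have $\mu-1=\operatorname{tr}(ME)/d\ll\epsilon$. Thus (9) improves to $h\approx a$. Cauchy–Schwarz and Lemma 4(d) now give

$$
\begin{aligned}
\operatorname{tr}(M^{-1}R)
&=\chi G_1+d\,\mathbb E_N\big[vh\,(r^\top M^{-1}r/q-\chi)\big]\\
&=\chi G_1+d\,\mathbb E_N[\omega ab]+\tilde o(\gamma)\\
&=\chi G_1+2m_1(1-\chi)+\tilde o(\gamma).
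\end{aligned}
$$

Also $G_2/d=\mathbb E_N[hv^2]\ll1$ and $\sigma m_2/m_1=(\nu+2)s$. Dividing (5) by $\hat m_1$ yields

$$
\frac{\chi G_1}{\hat m_1}=(\nu+2)(1-s)+2\chi+\tilde o(\gamma). \tag{13}
$$

Substituting (13) into (12), we obtain

$$
\frac{\chi G_2}{\hat m_2}=(\nu+2+2\chi)(1-s)-\frac{2\chi\gamma}{\nu}+\tilde o(\gamma).
$$

By (1), this is the claim. ∎

*Proof of Theorem 1.* A minimizer exists by compactness. At any minimizer or stationary point, $(D,E)$ is the point of Lemma 7 for the corresponding $s$. Hence $\|D\|+\|E\|\lesssim\epsilon$.

We have $\gamma\le CN_c/N$. By (3) and Lemma 8, the derivative $\partial_sJ$ at that point has the sign of

$$
g(s)=s-1+(1+\tilde o(1))\,N_c/N,
$$

with an error that is uniform in $s$.

Since $g(2)>0$, the value $s=2$ is excluded. If $s>0$, then $g(s)=0$, so $s=1-N_c/N+\tilde o(1)$. If $s=0$, then $g(0)\ge0$, so $N_c/N\ge1-\tilde o(1)$. In both cases $s=(1-N_c/N)_++\tilde o(1)$, which proves part 1.

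If $N\le(1-\delta)N_c$, then $g>0$ on $[0,2]$, which proves part 2. If $N\ge(1+\delta)N_c$, then $g(0)<0$, so every minimizer has $0<s<2$. As $\mathcal V$ lies in the interior of $\mathcal U$, part 3 follows. ∎

*Proof of Theorem 2.* Since no residual vanishes on the compact set $\mathcal U$, we have $J_0\to+\infty$ uniformly there as $s\downarrow0$. So a minimizer of $J_0$ exists.

By Lemma 7, every minimizer satisfies $\|D\|+\|E\|\lesssim\epsilon$. By (7) and Lemma 6,

$$
\partial_sJ_0=\nu(1-1/s)+\tilde o(\epsilon).
$$

This excludes $s=2$ and forces $s=1+\tilde o(\epsilon)$. ∎

*Proof of Corollary 1.* The formula for $\tilde\Sigma$ is unchanged by rescaling $\Omega$, so we may assume $e_i^\top\Omega e_i=r_i^\top Pr_i$. Lemma 6, applied at $(D,E,0)$, gives

$$
\mathbb E_N[d/(r^\top Pr)]=\frac{\nu}{\nu-2}+\tilde o(\epsilon).
$$

Together with $\|E\|\lesssim\epsilon$, this proves the bound. ∎

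## Appendix C. Technical Tools

**(T1) Matrix Freedman Inequality** [11]. Let $X_i$ be $n_1\times n_2$ martingale differences with $\|X_i\|\le b_0$. Consider the event that both $\sum_i\mathbb E_{i-1}[X_iX_i^\top]$ and $\sum_i\mathbb E_{i-1}[X_i^\top X_i]$ have norm at most $v_0$, while some partial sum of the $X_i$ has norm at least $t$. Its probability is at most

$$
(n_1+n_2)\exp\Big(-\frac{t^2/2}{v_0+b_0t/3}\Big).
$$

In dimension polynomial in $N$, this bounds all partial sums by $\tilde O(\sqrt{v_0}+b_0)$, with failure probability $N^{-10}$.

**(T2) Singular Values** [12, Theorem 4.6.1]. Suppose that an $n\times d$ matrix has i.i.d. rows, either standard Gaussian or uniform on the sphere of radius $\sqrt d$. With probability at least $1-2e^{-t^2}$, its singular values lie within $C(\sqrt d+t)$ of $\sqrt n$.

**(T3) Quadratic Forms on the Sphere.** For $u$ uniform on the unit sphere and symmetric $X,Y$,

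$$
\operatorname{Cov}(u^\top Xu,\,u^\top Yu)=\frac{2\operatorname{tr}(X^\circ Y^\circ)}{d(d+2)}.
$$

Moreover, $u^\top X^\circ u$ has sub-Gaussian norm at most $C\|X\|/\sqrt d$ [12, Theorem 5.1.4].

*Proof of Lemma 4.* The weight $\omega$ has the law of $dY_\nu/((\nu-2)Y_d)$, where $Y_\nu,Y_d$ are independent chi-squared variables with $\nu$ and $d$ degrees of freedom. Thus $\mathbb E\omega^k=m_k+O(1/d)$.

We make two modifications that change nothing w.h.p. First, cap each $\omega_i$ at $(\log N)^2$, which preserves the moment formula. Second, set $\xi_i$ to zero from the first index at which $|\xi_i|^2>N^{1-\kappa}$ or $\|\sum_{l\le i}\xi_l\xi_l^\top\|>2N$. This preserves predictability.

(a) Chebyshev's inequality gives $\mathbb E_N[\omega^k]=m_k+O(1/d)+\tilde O(N^{-1/2})$, and both errors are $\tilde o(\epsilon)$.

For $\mathbb E_N[(\omega^k-\mathbb E\omega^k)\xi\xi^\top]$, apply (T1) with $b_0,v_0\lesssim N^{-\kappa}$, and then use (2). For $W_k$ and $V_k$, apply (T1) with $b_0\lesssim\epsilon$ and $v_0\lesssim\epsilon^2$. This also bounds all partial sums of $V_k$ by $\tilde O(\epsilon)$.

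(b) Regard $g_i=U_i/\sqrt d$, or $g_i=u_i\xi_i^\top$, as a vector in $\mathbb R^{d^2}$. In both cases the summands of $\mathbb E_N[gg^\top]$ have norm $\tilde o(1)$. The sum of their conditional means has norm at most $2/d$, by (T3) in the first case and by the stopping rule in the second. Tool (T1) gives $\|\mathbb E_N[gg^\top]\|\ll1$, which is the claim.

(c) Apply (T2) to each nonempty set $S\subseteq\{1,\dots,N\}$ with $t^2=2|S|\log N$. A union bound shows that, simultaneously for all $S$,

$$
\Big\|\sum_{i\in S}du_iu_i^\top\Big\|\le C(d+|S|\log N).
$$

Integrating over the level sets of $|f|$ gives, for every $f$,

$$
\|\mathbb E_N[\,|f|\,duu^\top]\|\lesssim\mathbb E_N|f|+\epsilon^2\|f\|_\infty . \tag{14}
$$

This bounds $\|\mathbb E_N[fU]\|$ by $\tilde O(\epsilon)$. By Cauchy–Schwarz and (14) applied to $f^2$,

$$
\|\mathbb E_N[f\sqrt d\,u\xi^\top]\|^2\le2\|\mathbb E_N[f^2duu^\top]\|\lesssim\epsilon^2 .
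$$

For the Frobenius bounds, pair either matrix with an arbitrary $B$. Cauchy–Schwarz and (b) bound the result by $\tilde o(\sqrt d)\,\|f\|_N\|B\|_F$.

(d) The bounds on $a$ and $b$ follow from (T3) and a union bound. The variable $\operatorname{tr}(MW_k)=d\,\mathbb E_N[\omega^ka]$ is centered with variance $O(d/N)$. By (T3), the variable $d\,\mathbb E_N[\omega ab]$ has mean $2d(1-\chi)\mathbb E\omega/(d+2)$ and variance $O(1/N)$. Chebyshev's inequality gives both remaining claims.

(e) Expand

$$
\operatorname{tr}(XW_jW_k)=N^{-2}\sum_{i,l}\omega_i^j\omega_l^k\operatorname{tr}(XU_iU_l).
$$

On the diagonal, $\operatorname{tr}(XU_i^2)=(d^2-2d)u_i^\top Xu_i+d=d^2(1+\tilde O(d^{-1/2}))$. These terms contribute $m_{j+k}\gamma+\tilde o(\gamma)$.

The off-diagonal terms are centered, and those from different unordered pairs are uncorrelated. By (T3), each has second moment $O(d^2)$. Their total contribution is therefore $\tilde O(d/N)=\tilde o(\gamma)$ w.h.p.

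Expand $\operatorname{tr}(M^\circ V_jV_k^\top)$ in the same way. By (d), its diagonal part is

$$
\frac d{N^2}\sum_i\omega_i^{j+k-1}a_i|\xi_i|^2=\tilde O(d^{3/2}/N)=\tilde o(\gamma).
$$

Let $V_k^{<i}$ be the partial sum of $V_k$ over indices below $i$. The terms with $l<i$ add up to

$$
\frac1N\sum_i\omega_i^{j-1/2}\sqrt d\,u_i^\top M^\circ V_k^{<i}\xi_i .
$$

Insert in each summand the predictable indicator of the bound $\|V_k^{<i}\|\lesssim\epsilon$ from (a). This changes nothing w.h.p. The resulting martingale has second moment $\tilde O(\epsilon^2d/N)=\tilde O(\epsilon^4)$, so w.h.p. it is $\tilde O(\epsilon^2)=\tilde o(\gamma)$. The terms with $i<l$ are handled by exchanging $j$ and $k$. ∎
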